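# Sharp Error Exponents for the Parametric Fokker–Planck Equation under a Logarithmic Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Zha and Zhou bounded the uniform-in-time Wasserstein error of their parametric Fokker–Planck equation in terms of $\varepsilon$, the sum of the initial error and the projection residual. In this paper, we determine how far this bound can be improved. We consider all pushforward families allowed by their theory, and all smooth potentials with $\nabla^2V\succeq-\Lambda I$, $\Lambda>0$, whose Gibbs measure satisfies a logarithmic Sobolev inequality with unit constant. If the initial Rényi divergence of order two is at most $R^2$ and $\varepsilon\le R$, then, as $R\to\infty$, the worst error over all dimensions is
$$R^{o(1)}\min\{\varepsilon^{\alpha}R^{1-\alpha},\ \varepsilon^{(1+\alpha)/2}R^{1-\alpha},\ \varepsilon R^{\Lambda}\},\qquad \alpha=1/(1+\Lambda).$$
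The lower bound uses a standard Gaussian initial density, a one-parameter family, and a potential, depending on $\varepsilon$ and $R$, that winds the solution into a long coil. In particular, when $R^2$ equals the dimension $d$, an estimate that is linear in $\varepsilon$ on this class needs a constant of size $d^{\Lambda/2-o(1)}$. If only the initial relative entropy is bounded, we show that neither the original exponent $\alpha$ nor the original logarithmic factor for convex potentials can be improved uniformly over the class.

## 1. Introduction

Consider the Fokker–Planck equation
$$\partial_t\rho=\nabla\cdot(\rho\nabla V)+D\Delta\rho\quad\text{on }\mathbb R^d,\qquad \rho_*\propto e^{-V/D}.\tag{1.1}$$
Liu, Li, Zha and Zhou [12] approximate its solution $\rho_t$ by projecting the equation onto a family of pushforward densities. Their main error estimate holds for all times, but for nonconvex $V$ it contains only a fractional power of the projection residual. The goal of this paper is to find out how much of this loss is real.

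### 1.1. Error of the parametric Fokker–Planck equation

Let $\rho_\theta=T_{\theta\sharp}p$, where $\theta\in\Theta\subset\mathbb R^m$ and $p$ is a reference density. Let $G$ be the pullback of the Wasserstein metric and $H(\theta)=D\,\mathcal D_{\rm KL}(\rho_\theta\|\rho_*)$. The parametric equation is
$$\dot\theta_t=-G(\theta_t)^{-1}\nabla H(\theta_t).\tag{1.2}$$
Write $\partial_{\theta_j}\rho_\theta=-\nabla\cdot(\rho_\theta\nabla\psi_j)$. The quantities of interest are
$$\delta_0=\sup_{\theta\in\Theta}\min_{\xi\in\mathbb R^m}\Big\|\sum_j\xi_j\nabla\psi_j+D\nabla\log\frac{\rho_\theta}{\rho_*}\Big\|^2_{L^2(\rho_\theta)},\tag{1.3}$$
$$E_0=W_2(\rho_{\theta_0},\rho_0),\qquad \mathrm{Err}=\sup_{t\ge0}W_2(\rho_{\theta_t},\rho_t).$$

Suppose that $\rho_*$ satisfies the logarithmic Sobolev inequality (LSI) $\mathcal D_{\rm KL}\le\frac{D}{2\mu_D}\mathcal I$, where $\mathcal I$ is the relative Fisher information, and that $\nabla^2V\succeq\lambda I$ with $\lambda\le0$. After rescaling space and time, we have
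$$D=1,\qquad \mathcal D_{\rm KL}(\cdot\|\rho_*)\le\tfrac12\mathcal I(\cdot|\rho_*),\qquad \nabla^2V\succeq-\Lambda I,\tag{1.4}$$
with $\Lambda=|\lambda|/\mu_D$. We use this normalization throughout and put $\alpha=1/(1+\Lambda)$.

An *$\varepsilon$-accurate problem* consists of a smooth $V$ satisfying (1.4), an initial density $\rho_0$, a family satisfying the assumptions of [12] (see Section 2.1), and a solution of (1.2) on $[0,\infty)$, such that $E_0+\sqrt{\delta_0}\le\varepsilon$.

If $\rho_0$ and $\rho_{\theta_0}$ have relative entropy at most $R^2$ and $\varepsilon/R$ is small, Theorem 5.11 of [12] gives
$$\mathrm{Err}\le C_\Lambda\varepsilon^\alpha R^{1-\alpha}\quad(\Lambda>0),\qquad \mathrm{Err}\le C\varepsilon\log(R/\varepsilon)\quad(\Lambda=0).\tag{1.5}$$
That theorem is stated for bounded perturbations of strongly convex potentials, with the LSI constant supplied by the Holley–Stroock lemma. Its proof uses only (1.4), and this is the form that we study.

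### 1.2. Sketch of the error analysis

Let $\mathcal D_q(\rho\|\rho_*)=\frac1{q-1}\log\int(\rho/\rho_*)^q\rho_*$ be the Rényi divergence. For $0<\varepsilon\le R$, the minimum in the abstract equals
$$\Omega(\varepsilon,R)=\begin{cases}\varepsilon^{\alpha}R^{1-\alpha},&1\le\varepsilon\le R,\\ \varepsilon^{(1+\alpha)/2}R^{1-\alpha},&R^{-2\Lambda}\le\varepsilon\le1,\\ \varepsilon R^{\Lambda},&\varepsilon\le R^{-2\Lambda}.\end{cases}$$
Our main result is the following lower bound.

**Theorem 5.1 (Lower bound).** *Let $\Lambda,\eta>0$. There are $R_0,d_0$ such that, for all $R\ge R_0$, $d\ge d_0$ and $0<\varepsilon\le R$, some $\varepsilon$-accurate problem with $\rho_0=\mathcal N(0,I_d)$ and $\mathcal D_2(\rho_0\|\rho_*)\le R^2$ has $\mathrm{Err}\ge R^{-\eta}\,\Omega(\varepsilon,R)$.*

It is matched by an upper bound, which improves the power of $\varepsilon$ in (1.5) when $\varepsilon<1$.

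**Theorem 5.2 (Upper bound).** *Let $\Lambda>0$, $R\ge e$ and $0<\varepsilon\le R$. In every dimension, every $\varepsilon$-accurate problem with $\mathcal D_2(\rho_0\|\rho_*)\le R^2$ satisfies $\mathrm{Err}\le C_\Lambda\,\Omega(\varepsilon,R)\log R$.*

The natural size of $R^2$ is $d$, as when the target is displaced by order one in each coordinate. At that size, the best constant in a linear estimate is $d^{\,|\lambda|/(2\mu_D)+o(1)}$. The ratio of negative curvature to relaxation rate thus appears as an exponent of the dimension.

The Rényi assumption cannot be weakened to an entropy bound.

**Theorem 6.1 (Bounded entropy).** *Let $\Lambda\ge0$ and $\eta>0$. For every sufficiently small $\varepsilon$ there is an $\varepsilon$-accurate problem in dimension two in which $\rho_0$ and $\rho_{\theta_0}$ have relative entropy at most $1$, and*
$$\mathrm{Err}\ge\varepsilon^{\alpha+\eta}\quad(\Lambda>0),\qquad \mathrm{Err}\ge c\,\varepsilon\log(1/\varepsilon)\quad(\Lambda=0),$$
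*where $c>0$ is an absolute constant.*

The potentials in these examples are bounded perturbations of positive definite quadratics, so they lie in the class of [12]. They depend on $\varepsilon$ and $R$, and their Holley–Stroock bounds are far worse than their true LSI constants. The families are one-parameter families of flow maps. The lower bounds therefore limit what can be deduced from $\delta_0$, $E_0$, the initial divergence and (1.4). They do not concern any particular network architecture.

### 1.3. Main ideas of the construction

A saddle separates nearby densities at rate $e^{\Lambda t}$ only until they leave it. To sustain this rate, we repeatedly wind the density around a circle in a fresh coordinate plane and then inflate that circle. The density concentrates near a curve whose length grows almost like $e^{\Lambda t}$ while its diameter hardly changes. The turns stay far apart, so optimal transport cannot cheaply cut across them.

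These operations are scheduled by one coordinate that relaxes from distance of order $R$. They all take place where $\rho_*$ is tiny, and they barely change its LSI constant.

### 1.4. Literature review

Estimate (1.5) is from [12]. Jin, Liu, Wu, Ye and Zhou [11] prove finite-time error bounds and an entropy estimate for a variant with a simpler metric. We know of no lower bounds matching (1.5).

Uniform-in-time errors are closely related to Wasserstein contraction. For drifts that are dissipative at large distances, Eberle [8] proved contraction in $W_1$. Contraction in $W_2$ was obtained by Wang [19] under ultracontractivity and by Monmarché [14] at high temperature. Recently Lu [13] proved contraction in every $W_p$, at every temperature, for semiconvex potentials that are dissipative at large separations. This gives a linear error bound for each fixed potential of that kind, with a constant depending on the separation scale. Our results determine, up to $R^{o(1)}$, the best constant when only (1.4) and $R$ are known.

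The closest negative results are in [15]. There the rate $e^{\Lambda t}$ is shown to be attained as $t\to0$, and by the synchronous coupling in $L^p$ as $p\to\infty$. We attain it, up to an arbitrarily small loss in the exponent, for $W_2$ itself and over almost the whole relaxation time $\log R$. Corollary 6.2 also complements the time-uniform functional inequalities of [13, 16].

The coil is inspired by the solenoid of hyperbolic dynamics [18], and replacing time by an extra coordinate is a classical device. Mixtures with a small distant component, used in Section 6, appear in the counterexamples of [9]. The tools for the upper bound are credited where they are used.

### 1.5. Organization of this paper

Section 2 collects background. Section 3 constructs the potential, and Section 4 constructs the pushforward family. Section 5 proves the two main estimates. Section 6 treats bounded entropy and Poincaré constants. Three auxiliary lemmas are proved in Appendix A.

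## 2. Background on the Fokker–Planck equation

### 2.1. As a projected gradient flow

The assumptions of [12] on the family are as follows. The set $\Theta$ is open and convex, and $p$ is positive with finite second moment. The maps $T_\theta$ are invertible and jointly $C^2$, and each $\rho_\theta$ has finite second moment. Locally in $\theta$, $|\partial_\theta T_\theta|$ is dominated by a function in $L^2(p)$. Finally, $G$ is positive definite.

By [12, Theorem 3.8], the velocity $\dot\theta$ in (1.2) is the minimizer $\xi$ in (1.3). Let $P_t$ be the semigroup of (1.1). Theorem 5.6 of [12], started at time $t$, states that for any initial density $\nu$ with finite second moment,
$$W_2(\rho_{\theta_{t+s}},\nu P_s)\le e^{\Lambda s}W_2(\rho_{\theta_t},\nu)+\sqrt{\delta_0}\,\frac{e^{\Lambda s}-1}{\Lambda}\qquad(\Lambda>0).\tag{2.1}$$
Our upper bound uses no other property of (1.2).

For lower bounds we use Taylor's formula along an optimal coupling:
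$$\int f\,d\nu-\int f\,d\mu\le\|\nabla f\|_{L^2(\nu)}W_2(\nu,\mu)+\tfrac12\|\nabla^2f\|_\infty W_2^2(\nu,\mu).\tag{2.2}$$

### 2.2. As a diffusion semigroup

We write $\mathrm{LSI}(c)$ for the inequality $\mathrm{Ent}_\mu(g^2)\le2c\int|\nabla g|^2d\mu$, so that (1.4) contains $\mathrm{LSI}(1)$. Norms $\|\cdot\|_q$ refer to $\rho_*$. The following facts can be found in [3, 4, 17]. The last two assume (1.4).

**(F1)** $\mathrm{LSI}(c)$ implies $W_2^2(\nu,\mu)\le2c\,\mathcal D_{\rm KL}(\nu\|\mu)$, and it is preserved by products. A $K$-Lipschitz pushforward multiplies $c$ by at most $K^2$. Reweighting by $e^{u}$ multiplies $c$ by at most $e^{\operatorname{osc}u}$.

**(F2)** The spectral gap is at least $1$. If $e^{2t}\ge(q-1)/(r-1)$, then $\|P_tg\|_q\le\|g\|_r$ for $1<r\le q$, and $\|P_tg\|_q\ge\|g\|_r$ for $q\le r<1$ and $g\ge0$.

**(F3)** For $t>0$ there is $C_t$, depending only on $t$ and $\Lambda$, such that
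$$P_tg(x)\le\log P_te^g(y)+C_t|x-y|^2,\qquad \mathrm{Ent}_{\delta_xP_t}(g^2)\le C_tP_t|\nabla g|^2(x).$$

Integrate the first inequality of (F3) over an optimal coupling of $\nu$ and $\nu'$. The variational formula for entropy then gives a form of the shifted chain rule of Altschuler and Chewi [2]:
$$\mathcal D_{\rm KL}(\nu P_t\|\mu P_t)\le\mathcal D_{\rm KL}(\nu'\|\mu)+C_tW_2^2(\nu,\nu').\tag{2.3}$$

## 3. A potential that stretches the solution

### 3.1. Construction of the potential

Fix $\Lambda>0$, $0<\gamma<\min\{1/2,\Lambda\}$ and an integer $n\ge0$. Put
$$a=1+\gamma,\qquad b=\Lambda-\gamma,\qquad N=\lceil R^{\gamma^2}\rceil.$$
In this section constants depend only on $\Lambda,\gamma,n$, and $R$ is sufficiently large in terms of these. There are two further parameters, the accuracy $\varepsilon>0$ and a length $w$. We write $\varepsilon_+=\max\{\varepsilon,1\}$ and $\varepsilon_-=\min\{\varepsilon,1\}$.

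**Spatial functions.** Let $z=(z_0,\dots,z_n)\in\mathbb R\times\mathbb C^n$. Choose smooth cutoffs $\chi,\chi_0:[0,\infty)\to[0,1]$. The first equals $1$ on $[\frac12,2]$ and is supported in $[\frac14,4]$. The second equals $1$ on $[0,3]$ and is supported in $[0,4]$. Set $\omega_0(z)=e^{iz_0}$ and, for $1\le k\le n$,
$$\omega_k(z)=\chi(|z_k|)\frac{z_k}{|z_k|},\qquad F_k=\omega_{k-1}^N,\qquad \Psi_k(z)=\frac1N\chi_0(N|z_k|)\operatorname{Re}\big(\bar z_kF_k(z)\big).$$
We have $|\nabla^jF_k|\le CN^j$ for $j\le2$, and $|z_k|\le4/N$ on the support of $\Psi_k$. Hence $\Psi_k$ and its first two derivatives are bounded by an absolute constant $C_0\ge1$. Let $s=\gamma/(4C_0)$.

Let $q(u)=Q(|u|^2/2)$, where $Q$ is smooth, concave, nondecreasing, equal to the identity on $[0,9/2]$, and eventually constant. Then $\nabla^2q\preceq I$, and $q(u)=|u|^2/2$ for $|u|\le3$.

**The schedule.** Define
$$t_0=\frac1b\log\frac{w}{N\varepsilon_+},\qquad \ell=2+\frac1b\log\frac Ns,\qquad t_k=t_0+2+(k-1)\ell\quad(k\ge1),\qquad T=t_{n+1}.$$
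We assume that
$$w\ge N^3\varepsilon_+,\qquad x_0:=\tfrac R2e^{-a(T+2)}\ge N^3w.\tag{3.1}$$
In particular, $2\le t_0\le T\le\log R$.

Choose the following smooth functions of time, with first and second derivatives bounded by an absolute constant:

- $\beta$ has values in $[0,1]$, is supported in $[-2,T+2]$, and equals $1$ on $[-1,T+1]$.
- $\beta_0$ has values in $[0,1]$, is supported in $[-2,t_1]$, and equals $1$ on $[-1,t_0+1]$.
- For $1\le k\le n$, $\sigma_k$ has values in $[0,2]$, is supported in $[t_k,t_k+1]$, and has integral $1$.
- For $1\le k\le n$, $\beta_k$ has values in $[0,1]$, is supported in $[t_k+1,t_{k+1}]$, and has integral $\ell-2$.

Set
$$\Phi(t,z)=-\chi_0(|z|/L)\Big[\sum_{k=0}^n\big(a\beta(t)+b\beta_k(t)\big)q(z_k)+s\sum_{k=1}^n\sigma_k(t)\Psi_k(z)\Big].$$
At most one $\sigma_k$ is nonzero at a time, so the spatial Hessian of the bracket is at most $(a+b+\gamma/2)I$. The bracket and its gradient are bounded. We can therefore fix a constant $L\ge\sqrt{n+1}$ such that
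$$aI+\nabla_z^2\Phi\succeq(-\Lambda+\gamma/4)I.\tag{3.2}$$
All derivatives of $\Phi$ in $(t,z)$ of order at most two are bounded by $C$.

**The potential.** For $(x,y)\in\mathbb R\times(\mathbb R\times\mathbb C^n)$, let
$$V=\frac a2(x^2+|y|^2)+\phi,\qquad \phi(x,y)=w^2\Phi\big(\tau(x),y/w\big),\qquad \tau(x)=\frac1a\log\frac R{2x},\tag{3.3}$$
with $\phi=0$ for $x\le0$. The function $\phi$ is smooth and has compact support in $\{x\ge x_0\}$. Take $\rho_0=\mathcal N((R/2,0),I)$.

Both $V$ and $\rho_0$ are invariant under
$$(x,y_0,y_1,\dots,y_n)\mapsto(x,-y_0,\bar y_1,\dots,\bar y_n).\tag{3.4}$$
We call a measure *symmetric* if it has this invariance. The exact solution $\rho_t$ is symmetric for every $t$.

**Lemma 3.1.** *The potential (3.3) satisfies (1.4), and $\nabla^2V\preceq C_1(1+\Lambda)I$ with an absolute constant $C_1$. Moreover, $\mathcal D_2(\rho_0\|\rho_*)\le R^2$ and $\rho_*(x\ge x_0/2)\le e^{-cx_0^2}$.*

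*Proof.* Differentiating (3.3) gives
$$|\phi|\le Cw^2,\quad|\nabla_y\phi|\le Cw,\quad|\partial_x\phi|\le\frac{Cw^2}{x_0},\quad|\partial_x\nabla_y\phi|\le\frac{Cw}{x_0},\quad|\partial_x^2\phi|\le\frac{Cw^2}{x_0^2}.\tag{3.5}$$
Since $w/x_0\le N^{-3}$, the lower Hessian bound follows from (3.2). The upper one follows in the same way, because $\nabla^2q$ is bounded by an absolute constant.

For the LSI, define $S(x,y)=(\sqrt{x^2+2\phi/a},\,y)$ for $x>0$, and let $S$ be the identity for $x\le0$. By (3.5), $S$ is smooth and $\|\nabla S-I\|\le CN^{-3}$, so it is a diffeomorphism. Also $V=a|S|^2/2$. Thus the density of $S_\sharp\rho_*$ relative to $\mathcal N(0,I/a)$ is $1+O(N^{-3})$. By (F1), $\rho_*$ satisfies $\mathrm{LSI}((1+CN^{-3})/a)$, and hence $\mathrm{LSI}(1)$.

Finally, the density of $\rho_*$ relative to $\mathcal N(0,I/a)$ lies between $e^{-Cw^2}$ and $e^{Cw^2}$. This gives the tail bound. Together with a Gaussian integral, it also gives
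$$\mathcal D_2(\rho_0\|\rho_*)\le\frac a{2-a}\frac{R^2}4+C+Cw^2\le R^2.\qquad\square$$

### 3.2. A particle viewpoint

Fix a nonzero $\kappa\in C_c^\infty((1,2))$ with $0\le\kappa\le\frac12$. Let $\mathbf e$ be the unit vector in the $y_0$ direction. For $\varepsilon'\in\{0,\varepsilon\}$, consider
$$d(X,Y)=\big(-\nabla V(X,Y)+\varepsilon'\kappa(t)\mathbf e\big)dt+\sqrt2\,dB,\qquad(X,Y)(0)=(R/2,0)+\Xi,\tag{3.6}$$
where $\Xi$ is a standard Gaussian vector independent of $B$. Let $Z=Y/w$. Write $\Xi^0,B^0$ for the components in the direction $\mathbf e$. The event
$$\mathcal A=\Big\{|\Xi|+\sup_{t\le T}|B_t|\le N^{1/2}\Big\}$$
has $\mathbb P(\mathcal A^c)\le Ce^{-cN/\log R}$, which is smaller than every negative power of $R$. Put
$$\zeta=N^{-5/2},\qquad A=\frac{\exp\big(b\int_{t_0}^\infty\beta_0\big)}{N\varepsilon_+},\qquad \kappa_0=\int e^{-bt}\kappa(t)\,dt,$$
$$\Gamma=A\Big(\Xi^0+\sqrt2\int_0^{t_0}e^{-bt}dB^0_t\Big).$$
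Note that $A\asymp(N\varepsilon_+)^{-1}$.

**Lemma 3.2.** *On $\mathcal A$, we have $x_0\le X(t)\le R$ for $t\le T$, and*
$$Z_0(T)=\Gamma+A\kappa_0\varepsilon'+O(\zeta)=O(N^{-1/2}).$$
*For $1\le k\le n$, we also have*
$$Z_k(T)=F_k(Z(T))+O(N\zeta),\qquad|Z_k(T)|=1+O(N\zeta).$$

*Proof.* **The clock.** Variation of constants and (3.5) give
$$|X(t)-\tfrac R2e^{-at}|\le C(N^{1/2}+w^2/x_0).$$
For $t\le T$ we have $\frac R2e^{-at}\ge e^2x_0$, and $x_0\ge N^6$. The bounds on $X$ follow, and so does
$$|\tau(X(t))-t|\le CN^{-5}.\tag{3.7}$$

We argue up to the first exit of $Z$ from $\mathcal K=\{z:\max_k|z_k|\le3\}$. The estimates below keep every $|Z_k|$ below $2$, so no exit occurs before $T$. For $z\in\mathcal K$ and $-1\le t\le T+1$,
$$\mathbf v(t,z):=-az-\nabla_z\Phi(t,z)=\big(b\beta_k(t)z_k\big)_{k=0}^n+s\sum_k\sigma_k(t)\nabla\Psi_k(z).$$

**Initial expansion.** On $[0,t_0]$, estimate (3.7) shows that the equations for $Y$ are exactly
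$$dY_0=(bY_0+\varepsilon'\kappa)\,dt+\sqrt2\,dB^0,\qquad dY_k=\sqrt2\,dB^k\quad(k\ge1).$$
Integrating by parts in the stochastic integral gives
$$|Z_0|\le Ce^{bt_0}(N^{1/2}+\varepsilon)/w\le CN^{-1/2},\qquad |Z_k|\le C\zeta\quad(k\ge1).$$

On $[t_0,T]$, the forcing vanishes. By (3.7),
$$Z(t)=Z(t_0)+\int_{t_0}^t\mathbf v(u,Z(u))\,du+r(t),\qquad|r(t)|\le C\Big(\frac{N^{1/2}}w+\frac T{N^5}\Big)\le C\zeta.\tag{3.8}$$
On $[t_0,t_1]$ this equation is linear. Solving it yields $Z_0(t_1)=\Gamma+A\kappa_0\varepsilon'+O(\zeta)$ and $Z_k(t_1)=O(\zeta)$ for $k\ge1$.

**Winding.** Suppose that $Z_j(t_k)=O(\zeta)$ for $j\ge k$ and, if $k\ge2$, that $|Z_{k-1}(t_k)|=1+O(N\zeta)$. Then $|F_k|=1$ near $Z(t_k)$. On $[t_k,t_k+1]$ define
$$\hat z_j(t)=Z_j(t_k)\quad(j\ne k),\qquad \hat z_k(t)=\frac sN\Big(\int_{t_k}^t\sigma_k\Big)F_k(Z(t_k)).$$
Along this curve, $\nabla_{z_k}\Psi_k=F_k/N$. The gradient $\nabla_{z_{k-1}}\Psi_k$ is a multiple of $\nabla|F_k|^2$, and so it vanishes. Thus $\hat z$ solves $\dot z=\mathbf v(t,z)$ exactly. Since $\mathbf v$ is $C$-Lipschitz in $z$, Grönwall's inequality and (3.8) give $|Z-\hat z|\le C\zeta$ on this unit interval.

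**Inflation.** On $[t_k+1,t_{k+1}]$, the only nonzero component of $\mathbf v$ is $b\beta_kz_k$. It multiplies $z_k$ by $e^{b(\ell-2)}=N/s$. The term $r$ contributes $O(N\zeta)$ to this coordinate and $O(\zeta)$ to the others. Hence
$$Z_k(t_{k+1})=F_k(Z(t_k))+O(N\zeta),\qquad Z_j(t_{k+1})=Z_j(t_k)+O(\zeta)\quad(j\ne k).$$
This completes the induction.

It follows that $Z_k(T)=Z_k(t_{k+1})+O(\zeta)$ for $0\le k\le n$. The function $F_k$ depends only on $z_{k-1}$ and is $CN$-Lipschitz, so the lemma follows. $\square$

### 3.3. Distance from the symmetric measures

Let $\varrho_t$ be the law of (3.6) with $\varepsilon'=\varepsilon$.

**Proposition 3.3.** *Every symmetric probability measure $\mu$ with finite second moment satisfies*
$$W_2(\varrho_T,\mu)\ge\frac{cw}N\min\{\varepsilon_-N^n,\ \sqrt{\varepsilon_-}\}.$$

*Proof.* We construct a function that reads off position along the coil. Choose a real $g\in C_c^\infty(\mathbb C)$ with $g(\bar u)=-g(u)$ and $g(u)=\arg u$ for $|u-1|\le\frac12$. Set
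$$f(z)=z_0\chi_0(|z_0|)+\sum_{k=1}^nN^{-k}g\big(\omega_k(z)\overline{F_k(z)}\big).$$
This function is odd under (3.4). It satisfies $|f|+|\nabla f|\le C$ and $|\nabla^2f|\le CN$.

On $\mathcal A$, work in a neighborhood of $Z(T)$. Let $\vartheta_0=z_0$, and let $\vartheta_k$ be a local branch of $\arg z_k$. By Lemma 3.2, the $k$th summand equals $N^{-k}(\vartheta_k-N\vartheta_{k-1})$ plus a constant. The sum telescopes, so locally
$$f=N^{-n}\vartheta_n+\text{constant}.$$
Also, each summand is $O(\zeta)$ at $Z(T)$. Since $\mathcal A^c$ has negligible probability, for both values of $\varepsilon'$ we obtain
$$\|\nabla f(Z(T))\|_{L^2(\mathbb P)}\le CN^{-n},\qquad f(Z(T))=\Gamma+A\kappa_0\varepsilon'+\tilde r,\quad\|\tilde r\|_{L^2(\mathbb P)}\le C\zeta.\tag{3.9}$$

We claim that
$$\int f(y/w)\,d\varrho_T\ge c\,\varepsilon_-/N.\tag{3.10}$$
If $\varepsilon\ge1$, this follows from (3.9), because $\mathbb E\Gamma=0$ and $A\varepsilon\asymp1/N$.

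If $\varepsilon<1$, use (3.9) for the unforced process. By symmetry, $\mathbb E\tilde r=0$. By Girsanov's theorem, the forced law is obtained from the unforced one by the weight
$$\mathcal L=\exp\Big(\frac\varepsilon{\sqrt2}\int\kappa\,dB^0-\frac{\varepsilon^2}4\int\kappa^2dt\Big),\qquad\|\mathcal L-1\|_{L^2(\mathbb P)}\le C\varepsilon.$$
The left side of (3.10) therefore equals
$$\mathbb E[\mathcal L\Gamma]+\mathbb E[(\mathcal L-1)\tilde r]=A\kappa_0\varepsilon+O(\varepsilon\zeta).$$
This proves the claim, uniformly in $\varepsilon$.

The function $f(y/w)$ has integral zero under $\mu$. With $W=W_2(\varrho_T,\mu)/w$, inequality (2.2) gives
$$c\,\varepsilon_-/N\le CN^{-n}W+CNW^2.$$
One of the two terms on the right is at least half of the left side, which proves the proposition. $\square$

## 4. Flow maps as pushforward maps

We now realize a forced solution as a trajectory of (1.2). The residual is controlled on all of $\Theta$, as (1.3) requires.

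**Lemma 4.1.** *Let $V=a|\cdot|^2/2+\phi$ satisfy (1.4), with $1<a\le3/2$ and $\phi\in C_c^\infty$. Let $\rho_0$ be a finite mixture of Gaussians with covariance $I$. Let $U$ be linear or in $C_c^\infty$, and let $\kappa\in C_c^\infty((0,T))$. Put $u_\theta=\kappa(\theta)\nabla U$, and let*
$$\partial_\theta\varrho_\theta=\Delta\varrho_\theta+\nabla\cdot\big(\varrho_\theta(\nabla V-u_\theta)\big),\qquad\varrho_0=\rho_0.$$
*Suppose that, for $0\le\theta\le T$,*
$$\|u_\theta\|_{L^2(\varrho_\theta)}\le\varepsilon/2,\qquad W_2(\varrho_\theta,\rho_*)\ge2\varepsilon.\tag{4.1}$$
*Then there is an $\varepsilon$-accurate problem with data $V,\rho_0$ and $\Theta=(0,\infty)$ whose parametric solution passes through $\varrho_T$. Its initial error $E_0$ can be made arbitrarily small, and $\mathcal D_{\rm KL}(\rho_{\theta_0}\|\rho_*)\le\mathcal D_{\rm KL}(\rho_0\|\rho_*)$.*

*Proof.* **Regularity.** First let $\rho_0$ be a single Gaussian. Write $\nabla V-u_\theta=\mathbf b_\theta+\nabla\tilde\phi_\theta$, where $\mathbf b_\theta$ is affine and $\tilde\phi_\theta$ has fixed compact support. Let $g_\theta$ be the Gaussian solution obtained by dropping $\tilde\phi$. The ratio $h=\varrho/g$ solves
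$$\partial_\theta h=\Delta h+(2\nabla\log g+\mathbf b+\nabla\tilde\phi)\cdot\nabla h+(\Delta\tilde\phi+\nabla\tilde\phi\cdot\nabla\log g)h,\qquad h_0=1.$$
The drift has bounded spatial derivatives of every positive order. The zeroth order coefficient is smooth and compactly supported. By the Feynman–Kac formula, $h$ is smooth, and $h$, $1/h$ and $\nabla h$ are bounded on bounded time intervals.

Consequently $v_\theta=-\nabla\log(\varrho_\theta/\rho_*)$ is smooth and has linear growth, locally uniformly in $\theta$. This remains true for mixtures, whose scores are convex combinations of the scores of their components.

**The family.** Let $T_\theta$ be the flow of $v_\theta+u_\theta$, started from the identity, and let $p=\rho_0$. These maps are smooth diffeomorphisms, and $|\partial_\theta T_\theta(\xi)|\le C(1+|\xi|)$ locally uniformly in $\theta$. The continuity equation gives $T_{\theta\sharp}p=\varrho_\theta$.

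The velocity is already a gradient, so $\nabla\psi_1=v_\theta+u_\theta$. Taking $\xi=1$ in (1.3) gives $\sqrt{\delta_0}\le\varepsilon/2$. With norms and inner products in $L^2(\varrho_\theta)$,
$$G(\theta)=\|v_\theta+u_\theta\|^2,\qquad\dot\theta=1-\frac{\langle u_\theta,v_\theta+u_\theta\rangle}{\|v_\theta+u_\theta\|^2}.$$

For $\theta\le T$, the LSI, (F1) and (4.1) give $\|v_\theta\|\ge W_2(\varrho_\theta,\rho_*)\ge2\varepsilon$. Hence $G>0$ and $\dot\theta\in[\frac23,\frac43]$.

For $\theta>T$, note that $\varrho_T/\rho_*\in L^2(\rho_*)$, by the Gaussian comparison above and $a<2$. The self-adjoint semigroup is injective on this space, so $\varrho_\theta\neq\rho_*$. Hence $G>0$ and $\dot\theta=1$.

The solution of (1.2) is therefore global and visits every $\theta\ge\theta_0$. Choose $\theta_0>0$ small and to the left of the support of $\kappa$. Then $\varrho_{\theta_0}$ is the exact solution at time $\theta_0$, which gives the last two assertions. $\square$

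## 5. Error estimations

### 5.1. The lower bound

**Theorem 5.1.** *Let $\Lambda,\eta>0$. There are $R_0,d_0$ such that, for all $R\ge R_0$, $d\ge d_0$ and $0<\varepsilon\le R$, some $\varepsilon$-accurate problem with $\rho_0=\mathcal N(0,I_d)$ and $\mathcal D_2(\rho_0\|\rho_*)\le R^2$ has*
$$\mathrm{Err}\ge R^{-\eta}\,\Omega(\varepsilon,R).$$
*In addition, $\nabla^2V\preceq C_1(1+\Lambda)I$, and $E_0$ can be made arbitrarily small.*

*Proof.* Put $\alpha'=a/(a+b)=\alpha+\gamma/(1+\Lambda)$. Take $\gamma$ small enough that $8\gamma<1-\alpha'$. For a given $n$, choose
$$w=N^{-4}R^{1-\alpha'}(\varepsilon_+/N^n)^{\alpha'}.\tag{5.1}$$
The schedule gives $e^{bT}\le CwN^n/\varepsilon_+$, and hence
$$x_0\ge cR\,(wN^n/\varepsilon_+)^{-a/b}\ge cN^4w.$$
Thus (3.1) holds for large $R$, provided that
$$(R/\varepsilon_+)^{1-\alpha'}\ge N^{7+n\alpha'}.\tag{5.2}$$

Assume (5.2). For $\theta\le T$, Lemma 3.2 gives $\varrho_\theta(x\ge x_0)\ge\mathbb P(\mathcal A)$. Together with the tail bound of Lemma 3.1, this yields $W_2(\varrho_\theta,\rho_*)\ge x_0/4\ge2\varepsilon$. Lemma 4.1 therefore applies with $U=\varepsilon y_0$.

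At the time when the parametric solution reaches $\varrho_T$, the exact solution is symmetric. Proposition 3.3 gives
$$\mathrm{Err}\ge\frac{cw}N\min\{\varepsilon_-N^n,\sqrt{\varepsilon_-}\}.\tag{5.3}$$
It remains to choose $n$. Below, $K$ denotes a constant depending only on $\Lambda$.

*Case $1\le\varepsilon\le R^{1-\gamma}$.* Take $n=0$. Condition (5.2) holds because $N^7\le R^{8\gamma^2}\le R^{\gamma(1-\alpha')}$. Then
$$\mathrm{Err}\ge cN^{-5}\varepsilon^{\alpha'}R^{1-\alpha'}\ge R^{-K\gamma}\Omega(\varepsilon,R).$$

*Case $R^{1-\gamma}<\varepsilon\le R$.* Use the example with accuracy $R^{1-\gamma}$. This loses at most another factor $R^\gamma$.

*Case $\varepsilon<1$.* Let $n$ be the largest integer with
$$N^n\le M:=\min\{\varepsilon^{-1/2},\ R^{b/a}N^{-7/\alpha'}\}.$$
We have $M\ge1$ and $0\le n\le\Lambda/\gamma^2$. Condition (5.2) holds because $\alpha'b/a=1-\alpha'$. The first term attains the minimum in (5.3), so
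$$\mathrm{Err}\ge c\,\varepsilon wN^{n-1},\qquad wN^{n-1}=N^{-5}(RN^n)^{1-\alpha'}\ge N^{-6}(RM)^{1-\alpha'}.\tag{5.4}$$
On the other hand, $\Omega=\varepsilon(RM_0)^{1-\alpha}$ with $M_0=\min\{\varepsilon^{-1/2},R^\Lambda\}$. Since $M\ge R^{-K\gamma}M_0$ and $RM_0\le R^{1+\Lambda}$, we again obtain $\mathrm{Err}\ge R^{-K\gamma}\Omega$, after enlarging $K$.

Choose $\gamma$ with $K\gamma\le\eta$. Only finitely many values of $n$ occur, so $R_0$ does not depend on $\varepsilon$. The dimension $2n+2$ is at most $d_0=2+\lceil2\Lambda/\gamma^2\rceil$.

To reach dimension $d$, add stationary standard Gaussian coordinates, on which $T_\theta$ acts as the identity. This preserves all the bounds. Finally, translate $\rho_0$ to the origin. $\square$

### 5.2. The matching upper bound

**Theorem 5.2.** *Let $\Lambda>0$, $R\ge e$ and $0<\varepsilon\le R$. Every $\varepsilon$-accurate problem with $\mathcal D_2(\rho_0\|\rho_*)\le R^2$ satisfies $\mathrm{Err}\le C_\Lambda\,\Omega(\varepsilon,R)\log R$.*

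The proof uses three lemmas, proved in Appendix A under the hypotheses of the theorem. Constants now depend only on $\Lambda$. Put $h_t=\rho_t/\rho_*$ and $t_R=\log R+2$.

**Lemma 5.3.** *For all $t\ge0$, $\mathcal D_2(\rho_t\|\rho_*)\le2R^2e^{-2t}$. For $t\ge t_R$, $\|h_t\|_2\le2$ and $\|1/h_t\|_3\le2$.*

**Lemma 5.4.** *There is an absolute constant $\tau_0>0$ such that, for $t\ge t_R$, the measure $\rho_{t+\tau_0}$ satisfies $\mathrm{LSI}(C)$, and*
$$\mathcal D_{\rm KL}(\nu P_{\tau_0}\|\rho_{t+\tau_0})\le\tfrac12\mathcal D_{\rm KL}(\nu\|\rho_t)\quad\text{for all }\nu.$$

**Lemma 5.5.** *Let $\nu,\mu$ be probability densities and $m=\int(\nu-\mu)_+$. Then*
$$W_2^2(\nu,\mu)\le8m\,\mathcal D_2(\mu\|\rho_*)+16m\log(e/m)+8\,\mathcal D_{\rm KL}(\nu\|\mu).$$

*Proof of Theorem 5.2.* Write $\tilde\rho_t=\rho_{\theta_t}$ and $e_k=W_2(\tilde\rho_{k\tau_0},\rho_{k\tau_0})$. By (2.1) and $\Omega\ge\varepsilon$, it suffices to bound $\sup_ke_k$. Set
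$$\nu_0=\rho_0,\qquad\nu_k=\tilde\rho_{(k-1)\tau_0}P_{\tau_0},\qquad H_k=\mathcal D_{\rm KL}(\nu_k\|\rho_{k\tau_0}).$$
Estimate (2.1) gives
$$W_2(\tilde\rho_{k\tau_0},\nu_k)+W_2(\tilde\rho_{(k+1)\tau_0},\nu_kP_{\tau_0})\le C\varepsilon.$$
By (2.3), $H_{k+1}\le H_k+C\varepsilon^2$ for every $k$. If $k\tau_0\ge t_R$, then (2.3) and Lemma 5.4 also give $H_{k+2}\le\frac12H_k+C\varepsilon^2$. Since $H_0=0$, we conclude that
$$H_k\le C\varepsilon^2\log R\quad\text{for all }k.\tag{5.5}$$

Let $t=k\tau_0$. If $t\ge t_R+\tau_0$, then Lemma 5.4, (F1) and (5.5) give $e_k\le C\varepsilon\sqrt{\log R}$, which is sufficient.

Now let $t<t_R+\tau_0$. By (2.1),
$$e_k\le C\varepsilon e^{\Lambda t}\le C\varepsilon R^\Lambda.\tag{5.6}$$
This settles the case $\varepsilon\le R^{-2\Lambda}$.

In the remaining case, $\log(e/\varepsilon_-)\le C\log R$. Apply Lemma 5.5 to $\nu_k$ and $\rho_t$. By Pinsker's inequality and (5.5), $m\le\min\{1,C\varepsilon_-\sqrt{\log R}\}$. The function $m\log(e/m)$ increases on $(0,1]$, and $Re^{-t}\ge c$. Using Lemma 5.3, we obtain
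$$e_k\le C\big(\sqrt{\varepsilon_-}\,Re^{-t}+\varepsilon\big)\log R.\tag{5.7}$$
Since $\alpha\Lambda=1-\alpha$, the weighted geometric mean gives
$$\min\{\varepsilon e^{\Lambda t},\ \sqrt{\varepsilon_-}\,Re^{-t}\}\le\varepsilon^\alpha\big(\sqrt{\varepsilon_-}\,R\big)^{1-\alpha}=\Omega(\varepsilon,R).$$
Combining this with (5.6) and (5.7) completes the proof. $\square$

## 6. Further examples

### 6.1. Initial densities with bounded entropy

**Theorem 6.1.** *Let $\Lambda\ge0$ and $\eta>0$. For every sufficiently small $\varepsilon$ there is an $\varepsilon$-accurate problem in dimension two in which $\rho_0$ and $\rho_{\theta_0}$ have relative entropy at most $1$, and*
$$\mathrm{Err}\ge\varepsilon^{\alpha+\eta}\quad(\Lambda>0),\qquad \mathrm{Err}\ge c\,\varepsilon\log(1/\varepsilon)\quad(\Lambda=0),$$
*where $c>0$ is an absolute constant.*

*Proof.* Put $R=1/\varepsilon$. We first build an example with forcing of unit size and then give it a small weight.

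**The potential for $\Lambda>0$.** Use Section 3 with $n=0$, accuracy parameter $1$, and $w=N^{-4}R^{1-\alpha'}$. By (3.10), the forced process satisfies
$$\mathbb E\big[Y(T)\chi_0(|Y(T)|/w)\big]\ge J,\tag{6.1}$$
with $J=cw/N$.

**The potential for $\Lambda=0$.** Take
$$a=\tfrac32,\quad N=\lceil R^{1/20}\rceil,\quad w=N^3,\quad T=\tfrac14\log R,\quad\Phi(t,z)=-a\beta(t)\chi_0(|z|/L)q(z).$$
Here $z\in\mathbb R$, and $L$ is a constant large enough that $(\chi_0(|\cdot|/L)q)''\le1$. Define $V$ by (3.3). Since $x_0\asymp R^{5/8}$, we have $x_0\ge N^3w$. The proofs of the LSI, Rényi and tail bounds in Lemma 3.1 apply unchanged.

This potential is convex. Indeed, $\partial_{yy}V\ge a(1-\beta)$ and $\partial_{xx}V\ge1$, while
$$(\partial_{xy}V)^2\le CN^{-6}(\beta')^2\le CN^{-6}(1-\beta).$$
The last step uses $(\beta')^2\le2\|\beta''\|_\infty(1-\beta)$, which holds because $1-\beta\ge0$.

Choose $\kappa\in C_c^\infty((1,T))$ with $0\le\kappa\le\frac12$ and $\int\kappa\ge T/4$, and consider (3.6) with $\varepsilon'=1$. On $\mathcal A$, estimate (3.7) still holds. Therefore $Y(t)=\Xi^0+\sqrt2B_t^0+\int_0^t\kappa$ and $|Y(t)|<w$ for $t\le T$. Thus (6.1) holds with $J=T/5$.

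**The mixture.** In both cases, choose a smooth $\chi_1$ with values in $[0,1]$ that equals $1$ on $[x_0,R]$, is supported in $[x_0/2,2R]$, and satisfies $|\chi_1^{(j)}|\le Cx_0^{-j}$ for $j\le2$. Set
$$U(x,y)=y\,\chi_0(|y|/w)\chi_1(x).$$
Then $U$ is odd in $y$, $|\nabla U|\le C$ and $|\nabla^2U|\le C/w$. For a small constant $c_1\le\frac12$, let
$$\rho_0=(1-m_0)\mathcal N(0,I)+m_0\,\mathcal N((R/2,0),I),\qquad m_0=c_1\varepsilon^2.$$
The perturbation $\phi$ is supported in $\{x\ge x_0\}$ and is $O(w^2)=o(x_0^2)$. Hence the first component has relative entropy $a-1-\log a+o(1)<\frac12$. By convexity and Lemma 3.1, $\mathcal D_{\rm KL}(\rho_0\|\rho_*)\le\frac12+m_0R^2\le1$.

Let $\varrho_\theta$ be the solution with forcing $\kappa\nabla U$. On $\mathcal A$, the trajectory used in (6.1) stays in the region where $\nabla U=\mathbf e$. It therefore also describes the distant component of $\varrho_\theta$.

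For the other component, $X$ differs from a centered Ornstein–Uhlenbeck process by at most $C(1+w^2/x_0)=o(x_0)$. Its mass in $\{x\ge x_0/2\}$ is at most $e^{-cx_0^2}$, which is smaller than every power of $\varepsilon$. Consequently, for $\theta\le T$,
$$\|\nabla U\|_{L^2(\varrho_\theta)}\le C\sqrt{m_0},\qquad W_2(\varrho_\theta,\rho_*)\ge c\sqrt{m_0}\,x_0,\qquad\int U\,d\varrho_T\ge\tfrac12m_0J.$$

If $c_1$ is small, (4.1) holds for all small $\varepsilon$, and Lemma 4.1 applies. The exact solution is even in $y$, so (2.2) yields
$$\tfrac12m_0J\le C\sqrt{m_0}\,\mathrm{Err}+C\,\mathrm{Err}^2/w.$$
Since $J\le w$, it follows that $\mathrm{Err}\ge c\,\varepsilon J$. For $\Lambda=0$ this is the assertion. For $\Lambda>0$ it gives $\mathrm{Err}\ge cN^{-5}\varepsilon^{\alpha'}$, which exceeds $\varepsilon^{\alpha+\eta}$ once $\gamma$, and then $\varepsilon$, are small. $\square$

### 6.2. Poincaré constants along the flow

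The same construction shows how far the exact solution can depart from the functional inequalities satisfied by its initial and final states.

**Corollary 6.2.** *Let $\Lambda>0$ and $R\ge e$. Suppose that $V$ is smooth and satisfies (1.4), that $\rho_0=\mathcal N(0,I_d)$, and that $\mathcal D_2(\rho_0\|\rho_*)\le R^2$. Then every $\rho_t$ satisfies $\mathrm{LSI}(C_\Lambda R^{2\Lambda})$. For each $\eta>0$ and all sufficiently large $R$ and $d$, there is such a $V$ for which some $\rho_t$ has Poincaré constant at least $R^{2\Lambda-\eta}$.*

*Proof.* The Hessian bound and $\mathrm{LSI}(1)$ for $\rho_0$ imply $\mathrm{LSI}(C_\Lambda e^{2\Lambda t})$ for $\rho_t$; see [16, Proposition 1.1]. Use this up to time $t_R+\tau_0$, and Lemma 5.4 afterwards.

For the lower bound, take the potential of Theorem 5.1 with $\varepsilon=R^{-2\Lambda}$. Apply (3.9) to the unforced process. Under $\rho_T$, the function $f(y/w)$ has variance at least $cN^{-2}$ and Dirichlet energy at most $Cw^{-2}N^{-2n}$. The Poincaré constant is therefore at least $c(wN^{n-1})^2$. By (5.4), this exceeds $R^{2\Lambda-\eta}$ for small $\gamma$ and large $R$. $\square$

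## 7. Discussion

In this paper, we determined the worst-case error exponents of the parametric Fokker–Planck equation under an LSI and a Hessian lower bound. Under an entropy bound alone, the rates (1.5) of [12] are optimal uniformly over this class. Under a Rényi bound, the power of $\varepsilon$ improves from $\alpha$ to $(1+\alpha)/2$ and finally to $1$, and the linear regime costs $R^{\Lambda+o(1)}$.

Two questions remain open. The dimension $d_0$ in Theorem 5.1 grows as $\eta\to0$, and we do not know the sharp exponents for $\varepsilon<1$ in a fixed small dimension. Also, the residual in our examples points in the most sensitive direction. A particular architecture may avoid such directions, but proving this would require more information about the residual than its size $\delta_0$.

## Appendix A. Proofs of Lemmas 5.3, 5.4 and 5.5

*Proof of Lemma 5.3.* This is a standard use of hypercontractivity; compare [6]. Recall that $h_t=P_th_0$ and that $\mathcal D_q$ is nondecreasing in $q$. With $r=e^{-2t}$, (F2) gives
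$$\tfrac12\mathcal D_2(\rho_t\|\rho_*)=\log\|h_t\|_2\le\log\|h_0\|_{1+r}=\frac r{1+r}\mathcal D_{1+r}(\rho_0\|\rho_*)\le rR^2.$$
For $t\ge t_R$, the reverse inequality in (F2) gives
$$\log\|1/h_t\|_3\le-\log\|h_0\|_{1-4r}=\frac{4r}{1-4r}\mathcal D_{1-4r}(\rho_0\|\rho_*)\le8rR^2\le8e^{-4}<\log2.\qquad\square$$

*Proof of Lemma 5.4.* We combine Glimm's $L^2\to L^4$ argument [10], the relation between hypercontractivity and entropy contraction [1], and the entropy decomposition for mixtures used in [7, 13].

Apply (F2) from $L^{3/2}$ to $L^2$, then the spectral gap, and then (F2) from $L^2$ to $L^8$. For $\tau_0\ge2$ this gives
$$\Big\|P_{\tau_0}g-\int g\rho_*\Big\|_8\le Ce^{-\tau_0}\|g\|_{3/2}$$
with an absolute constant $C$. By Hölder's inequality and Lemma 5.3, for $t\ge t_R$,
$$\|g\|_{L^4(\rho_t)}\le2^{1/4}\|g\|_8,\qquad\|g\|_{3/2}\le2^{1/2}\|g\|_{L^2(\rho_{t+\tau_0})}.$$

Let $g$ have mean zero under $\rho_{t+\tau_0}$, and put $\sigma=\|g\|_{L^2(\rho_{t+\tau_0})}$. Then $P_{\tau_0}g$ has mean zero under $\rho_t$. Centering increases an $L^4$ norm by at most a factor $2$. Hence $\|P_{\tau_0}g\|_{L^4(\rho_t)}\le\sigma/2$ for a large absolute $\tau_0$. For every real $u$,
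$$\int(u+P_{\tau_0}g)^4\rho_t\le u^4+\tfrac32u^2\sigma^2+\tfrac12|u|\sigma^3+\tfrac1{16}\sigma^4\le(u^2+\sigma^2)^2.$$
Thus $P_{\tau_0}$ is a contraction from $L^2(\rho_{t+\tau_0})$ to $L^4(\rho_t)$.

Let $\mathbb Q(dx,dy)=\rho_t(dx)P_{\tau_0}(x,dy)$. If $g_1,g_2$ are probability densities relative to its marginals, Hölder's inequality gives $\int g_1(x)^{3/4}g_2(y)^{1/2}d\mathbb Q\le1$. By the variational formula for entropy, every law $\pi$ with marginals $\pi_1,\pi_2$ satisfies
$$\tfrac34\mathcal D_{\rm KL}(\pi_1\|\rho_t)+\tfrac12\mathcal D_{\rm KL}(\pi_2\|\rho_{t+\tau_0})\le\mathcal D_{\rm KL}(\pi\|\mathbb Q).$$
The choice $\pi=\nu(dx)P_{\tau_0}(x,dy)$ proves the entropy contraction.

The choice $\pi\propto g^2(y)\mathbb Q$ gives $\mathrm{Ent}_{\rho_t}(P_{\tau_0}g^2)\le\frac23\mathrm{Ent}_{\rho_{t+\tau_0}}(g^2)$. By the chain rule for entropy and (F3),
$$\mathrm{Ent}_{\rho_{t+\tau_0}}(g^2)\le C_{\tau_0}\int|\nabla g|^2\rho_{t+\tau_0}+\mathrm{Ent}_{\rho_t}(P_{\tau_0}g^2).$$
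Absorbing the last term proves the LSI. $\square$

*Proof of Lemma 5.5.* This is a variant of the weighted Pinsker inequalities of Bolley and Villani [5]. We may assume that $m>0$ and that the right side is finite. Let $\nu'=(\nu-\mu)_+/m$ and $\mu'=(\mu-\nu)_+/m$. Leave the common mass in place and apply (F1) to $\rho_*$. This gives
$$W_2^2(\nu,\mu)\le mW_2^2(\nu',\mu')\le4m\big(\mathcal D_{\rm KL}(\nu'\|\rho_*)+\mathcal D_{\rm KL}(\mu'\|\rho_*)\big).$$
The variational formula, applied to $\log(\mu/\rho_*)$, shows that
$$\mathcal D_{\rm KL}(\cdot\|\rho_*)\le2\mathcal D_{\rm KL}(\cdot\|\mu)+\mathcal D_2(\mu\|\rho_*).$$
Since $\mu'\le\mu/m$, we have $\mathcal D_{\rm KL}(\mu'\|\mu)\le\log(1/m)$.

Finally, let $g=\nu/\mu$. Using $-g\log g\le1-g$ on $\{g<1\}$, we obtain
$$m\,\mathcal D_{\rm KL}(\nu'\|\mu)\le m\log\frac1m+\int_{g>1}g\log g\,d\mu\le m\log\frac em+\mathcal D_{\rm KL}(\nu\|\mu).$$
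Substituting these three bounds proves the lemma. $\square$
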